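# On Acceptance-Driven Adaptive Metropolis Algorithms in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Metropolis algorithms whose proposal scale is an arbitrary function of the past accept/reject decisions. Consider the Random Walk Metropolis (RWM) algorithm, with scales of order $d^{-1/2}$, on a smooth and well-conditioned log-concave target in $\mathbb R^d$. We prove that *every* such adaptive algorithm comes within a dimension-free $\chi^2$-divergence of the target in $O(d\log d)$ steps from an exponentially warm start. Among rules that forget their past in $w\ge2$ steps, the worst remaining total variation error has exact order $\min(1,\sqrt{w/d})$. We then treat Robbins–Monro tuning with gains $n^{-\lambda}$, without projection, from any starting point and any initial scale. Its burn-in is nearly linear in $d$ and polylogarithmic in the initial errors. From then until time $e^d$, its marginal laws and its autocovariances at all lags match those of the ideally scaled stationary chain up to $O(d^{-\lambda/3})$.

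Key words: Adaptive MCMC, Random Walk Metropolis, Optimal Scaling, Mixing Time, Nonlinear Filtering.

MSC Numbers: 65C05, 65C40, 60J22, 62L20

## 1 Introduction

The RWM algorithm is usually tuned to accept about 23.4% of its proposals, following the high-dimensional analysis of Roberts et al. (1997). Building on Haario et al. (2001), Atchadé and Rosenthal (2005) automated this tuning with a Robbins–Monro recursion and proved it ergodic. Their simulations suggested more, namely that the self-tuned sampler mixes as well as one given the right scale in advance. Their theorem does not explain this, since it fixes the dimension $d$ and lets time tend to infinity. They also presented an example, due to Roberts, in which a rule that reads only the last accept/reject decision is badly biased. This paper determines how much harm such feedback can do in high dimension, and proves a version of what the simulations suggested.

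The standard theory asks that the kernel change little during one mixing time; see Andrieu and Moulines (2006), Roberts and Rosenthal (2007) and Laitinen and Vihola (2024). Vihola (2011) removed the projection from the scale recursion and obtained a strong law in fixed dimension. Quantitative bounds are available when adaptation diminishes quickly (Brown and Rosenthal (2024)), is increasingly rare (Hofstadler and Rudolf (2026)), or is confined to a learning phase (Hird et al. (2026)). Without adaptation, Andrieu et al. (2024) proved that RWM has relaxation time of order $d$ and mixes in $O(d\log d)$ steps. Jourdain et al. (2014) studied an idealized constant-acceptance strategy in a mean-field limit. None of these results reaches the self-tuned sampler at time $d\log d$. With gains $n^{-\lambda}$, $\lambda<1$, the gain accumulated over one relaxation time then tends to infinity with $d$.

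We use a different principle. An accept/reject decision carries information of order $1/d$ about the state, and the chain loses information at a rate of order $1/d$. We show that the two effects stay in balance however the information is used (Theorem 3.1). This gives an error of order $\sqrt{w/d}$ for rules that forget in $w$ steps (Theorem 3.2), which is sharp for every $w\ge2$ (Theorem 5.1). It also gives a dimension-free comparison with a fixed kernel (Theorem 3.3), and from this our result on Robbins–Monro tuning (Theorem 4.1).

Several ingredients come from elsewhere. Bounding the effect of feedback by information is a theme of statistical physics (Sagawa and Ueda (2010)), where the bias of step-size adjustment is also known (Miller et al. (2000)). We use unnormalized filters as in Zakai (1969), time-dependent Gaussian weights as in Aronson (1967), and a spectral profile argument as in Goel et al. (2006) and Andrieu et al. (2024). Our treatment of distant starting points draws on Vihola (2011) and on the analysis of the one-fifth success rule in optimization (Akimoto et al. (2018)).

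Throughout, $\pi$ is the target on $\mathbb R^d$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ refer to $L^2(\pi)$ and $L^1(\pi)$. We put $\|\nu\|_{TV}=\sup_{|\varphi|\le1}|\nu(\varphi)|$. Section 2 describes the algorithms and Section 3 proves the general results. Section 4 applies them to RWM, and Section 5 gives the lower bound.

## 2 Acceptance-Driven Rules

For $\theta$ in a compact interval $I$, let
$$P_\theta(x,dy)=R_\theta(x,dy)+(1-a_\theta(x))\delta_x(dy)$$
be a Metropolis–Hastings kernel. Here $R_\theta$ is the $\pi$-reversible kernel of accepted moves and $a_\theta=R_\theta1$. Put $p(\theta)=\pi(a_\theta)$, $D_\theta=\mathrm{Id}-P_\theta=a_\theta-R_\theta$, and
$$\mathcal E_\theta(f,g)=\langle f,D_\theta g\rangle=\tfrac12\iint\pi(dx)R_\theta(x,dy)(f(y)-f(x))(g(y)-g(x)).$$
We write $\mathcal E_\theta(f)=\mathcal E_\theta(f,f)$. A *rule* is any map $h\mapsto\theta(h)$ from finite binary words to $I$.

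**Algorithm 2.1.**

1. Draw $X_0$, and let $H_0$ be the empty word.
2. At time $n$, put $\theta_n=\theta(H_n)$ and obtain $X_{n+1}$ by one step of $P_{\theta_n}$.
3. Put $A_{n+1}=1$ if the proposal was accepted and $A_{n+1}=0$ otherwise. Append $A_{n+1}$ to $H_n$ to form $H_{n+1}$.

If $X_0$ has a density with respect to $\pi$, define $f_h$ for words of length $|h|=n$ by $\mathbb P(H_n=h,X_n\in dx)=f_h(x)\pi(dx)$. By reversibility,
$$f_{h1}=R_{\theta(h)}f_h,\qquad f_{h0}=(1-a_{\theta(h)})f_h.\tag{2.1}$$

Our conditions on a rule concern its response to coin tosses. Let $Q$ be the law of a binary sequence in which $A_{n+1}=1$ with conditional probability $p(\theta(H_n))$. The *residual rule* $\xi_n$ is the map $h\mapsto\theta(H_nh)$. Under $Q$ it is a Markov chain. A rule has *forgetting time* $w$ if, for any two words $h,h'$ of the same length $n$, the laws of $\xi_{n+w}$ under $Q(\cdot\mid h)$ and $Q(\cdot\mid h')$ can be coupled to agree with probability at least $1/2$.

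Suppose that $p$ is bounded away from 0 and 1. Roberts' rule, which uses a small scale after a rejection and a large one after an acceptance, then has bounded forgetting time. So does any rule that is reset by a fixed number of consecutive rejections. A rule that restarts every $w$ steps has forgetting time $w$.

## 3 General Convergence Results

Let $\mathcal E$ denote any one of the forms $\mathcal E_\theta$.

**Assumption A1:** *There is a constant $K$ such that $I$ has length at most $K$ and, for all $\theta,\theta'\in I$ and $f,g\in L^2(\pi)$:*

**A1.1** *$\langle f,R_\theta f\rangle\ge0$ and $1/K\le a_\theta\le1-1/K$.*

**A1.2** *$\mathcal E_\theta(f)\le K\mathcal E_{\theta'}(f)$, and*
$$|\mathcal E_\theta(f,g)-\mathcal E_{\theta'}(f,g)|\le K|\theta-\theta'|\,\mathcal E(f)^{1/2}\mathcal E(g)^{1/2}.\tag{3.1}$$
*For every 1-Lipschitz $\psi$ with $|\psi|\le1$,*
$$\mathcal E(\psi f)\le K\big(\mathcal E(f)+\|f\|^2/d\big).\tag{3.2}$$

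**A1.3** *$\mathrm{Var}_\pi(f)\le Kd\,\mathcal E(f)$. If $0\le z\le d$ and $\pi(B)\le e^{-z}$, then $z\|1_Bf\|^2\le K(d\,\mathcal E(f)+\|f\|^2)$.*

**A1.4** *The function $\sqrt d\,a_\theta$ is $K$-Lipschitz. There is a $K$-Lipschitz map $S:\mathbb R^d\to\mathbb R^2$, independent of $\theta$, such that $|S|\le K\sqrt d$ and, for all $x,x'$,*
$$\sqrt d\,|a_\theta(x)-a_\theta(x')|\le K(1+|S(x)-S(x')|),$$
$$\pi\big(e^{|S-\pi(S)|^2/K}\big)\le K,\qquad\int R_\theta(x,dy)\,e^{d|S(y)-S(x)|^2/K}\le K.$$

In this section $c,C>0$ depend only on $K$ and may change from line to line. We assume $d\ge d_0(K)$. The law of $X_0$ has density at most $\beta$ with respect to $\pi$, and $n_0=\lceil C_0(d\log d+\log\beta)\rceil$ for a sufficiently large $C_0(K)$.

**Theorem 3.1.** *Under (A1), for every rule and every $n\ge n_0$,*
$$\sum_{|h|=n}\|f_h\|\le C.$$
*In particular, $\chi^2(\mathcal L(X_n)\mid\pi)\le C$.*

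**Theorem 3.2.** *Under (A1), if the rule has forgetting time $w$, then for every $n\ge2n_0$,*
$$\|\mathcal L(X_n)-\pi\|_{TV}\le C\sqrt{w/d}.$$

**Theorem 3.3.** *Assume (A1). Let $n_0\le m<n$, and let $\theta^\circ\in I$ be a function of $H_m$. Put*
$$\eta_h^2=\max_{|h|\le l<n}E_Q[(\theta_l-\theta^\circ)^2\mid h],\qquad\eta^2=\max_{m\le k<n}\mathbb E\,\eta_{H_k}^2.$$
*Then for $|\varphi|,|\psi|\le1$,*
$$\big|\mathbb E\,\psi(X_m)\varphi(X_n)-\mathbb E\,\psi(X_m)P_{\theta^\circ}^{n-m}\varphi(X_m)\big|\le C\eta^{2/3}.\tag{3.3}$$
*Moreover, $\|\mathcal L(X_n)-\pi\|_{TV}\le C\eta^{2/3}+Ce^{-c(n-m)/d}$.*

**Remark 3.1.**

1. Assumption A1 involves only the non-adaptive kernels. Condition (A1.4) says that, to accuracy $d^{-1/2}$, the acceptance probability depends on two slowly moving statistics.
2. By Theorem 3.1, $\mathbb P(X_n\in B)\le C\pi(B)^{1/2}$. No rule can make a rare event likely.
3. Theorem 3.2 asks that the rule forget *faster* than the chain mixes. Diminishing adaptation asks for the opposite separation of time scales.

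The proofs rest on an energy inequality for (2.1). Call $(s,q)$ a *reference pair* if either $s=S(\bar x)$ and $q(\theta)=a_\theta(\bar x)$ for some point $\bar x$, or $s=\pi(S)$ and $q=p$. For such a pair put
$$\Phi=\Phi_s=1+\min(|S-s|^2,d),\qquad\mathcal D(g)=\mathcal E(g)+\pi(\Phi g^2)/d.$$
In both cases (A1.4) gives
$$(a_\theta-q(\theta))^2\le C\Phi/d.\tag{3.4}$$

Let $\omega$ be $e^{b\Phi}$ or $\sqrt{a_\theta}\,e^{b\Phi}$, with $0\le b\le2$. Put $t(x,y)=|\log\omega(y)-\log\omega(x)|$ and $\zeta=1+\sqrt d\,|S(y)-S(x)|$. Then $t\le C\zeta$, and also $t\le C\zeta^2(\Phi(x)/d)^{1/2}$. Since $(e^t-1)^2\le t^2e^{2t}$, condition (A1.4) yields
$$\delta(x)^2:=\int R_\theta(x,dy)\big(e^{t(x,y)}-1\big)^2\le C\Phi(x)/d.\tag{3.5}$$

**Lemma 3.1.** *There is a constant $C_*$ with the following property. Let $0<\kappa\le1$ and $T_\kappa=\lfloor\kappa d/C_*\rfloor\ge1$, and put $\omega_k=\exp\{\kappa(2-k/T_\kappa)\Phi\}$. For every reference pair, $\theta\in I$, $0\le k<T_\kappa$ and $f\in L^2(\pi)$,*
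$$\frac{\|\omega_{k+1}R_\theta f\|^2}{q(\theta)}+\frac{\|\omega_{k+1}(1-a_\theta)f\|^2}{1-q(\theta)}\le\|\omega_kf\|^2-c\,\mathcal D(\omega_{k+1}f).\tag{3.6}$$

*Proof.* We drop $\theta$ from $a,R,D,q$. By (A1.1), the operators $a^{-1/2}Ra^{-1/2}$ and $a^{-1/2}Da^{-1/2}$ lie between $0$ and $\mathrm{Id}$. Each therefore dominates its square, so for any $G$,
$$\pi\big((RG)^2/a\big)\le\pi(aG^2)-\mathcal E_\theta(G),\qquad\pi\big((DG)^2/a\big)\le\mathcal E_\theta(G).$$
Take $\omega=\sqrt a\,\omega_{k+1}$ and $G=\omega f$. Then $\omega Rf=RG+r$, where
$$r(x)=\int R(x,dy)\Big(\frac{\omega(x)}{\omega(y)}-1\Big)G(y).$$
Put $J=\pi(\delta^2G^2)$. Cauchy–Schwarz and reversibility give $\pi(r^2/a)\le J$. Symmetrizing gives
$$\langle G,r\rangle=\iint\pi(dx)R(x,dy)G(x)G(y)(\cosh t(x,y)-1)\le J/2.$$
Hence
$$2\langle RG/a,r\rangle=2\langle G,r\rangle-2\langle DG/a,r\rangle\le3J+\tfrac12\mathcal E_\theta(G).$$
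With $g=\omega_{k+1}f$, these bounds and (3.5) give
$$\|\omega_{k+1}Rf\|^2\le\pi(a^2g^2)-\tfrac12\mathcal E_\theta(\sqrt a\,g)+C\pi(\Phi g^2)/d.$$
Now
$$\frac{a^2}q+\frac{(1-a)^2}{1-q}=1+\frac{(a-q)^2}{q(1-q)}.$$
Use (3.4), and (3.2) for the multiplier $a^{-1/2}$. The left side of (3.6) is then at most $\|g\|^2-c\mathcal E(g)+C\pi(\Phi g^2)/d$. Finally, $\|\omega_kf\|^2\ge\|g\|^2+2C_*\pi(\Phi g^2)/d$, so it suffices to take $C_*$ large. □

*Proof of Theorem 3.1.* Partition $\mathbb R^d$ into the cells $\Gamma_j=\{S\in j+[0,1)^2\}$, $j\in\mathbb Z^2$. At most $Cd$ are nonempty. For each of these choose $x_j\in\Gamma_j$, and write $\Phi_j=\Phi_{S(x_j)}$. Define
$$N_n=\sum_{|h|=n}\sum_j\|1_{\Gamma_j}f_h\|\ge1.$$
By (A1.4), $N_0\le\beta\sum_j\pi(\Gamma_j)^{1/2}\le C\beta$. Since (2.1) is linear, we may propagate each piece $1_{\Gamma_j}f_h$ separately. For it we use $\kappa=1$ and the reference pair of $x_j$.

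Fix $z\in[0,d]$. For $f\ge0$ put $g=\omega_{k+1}f$ and $B=\{f>e^z\|f\|_1\}$, so that $\pi(B)\le e^{-z}$. Split $\|g\|^2$ over $B$, over $\{\Phi_j>z\}$, and over the remaining set. By (A1.3),
$$z\|g\|^2\le Cd\,\mathcal D(g)+ze^{6z}\|f\|_1^2.$$
Also $\|\omega_kf\|\le C\|g\|$, because $\Phi_j\le d+1$. By Cauchy–Schwarz, the sum of the two norms in (3.6) is at most the square root of its left side. Distinguishing whether or not $\|g\|\ge2e^{3z}\|f\|_1$, we obtain
$$\|\omega_{k+1}R_\theta f\|+\|\omega_{k+1}(1-a_\theta)f\|\le\Big(1-\frac{cz}d\Big)\|\omega_kf\|+\frac{cz}d\,Ce^{3z}\|f\|_1.$$

Let $f\ge0$ be supported in $\Gamma_j$, and let $f'$ range over its $2^k$ descendants after $k\le T_1$ steps of (2.1). Total mass is conserved and $\|\omega_0f\|\le C\|f\|$. Iteration therefore gives
$$\sum_{f'}\|e^{\Phi_j}f'\|\le Ce^{-czk/d}\|f\|+Ce^{3z}\|f\|_1.\tag{3.7}$$
We have $\sum_i\sup_{\Gamma_i}e^{-2\Phi_j}\le C$, so $\sum_i\|1_{\Gamma_i}f'\|\le C\|e^{\Phi_j}f'\|$. Summing (3.7) over all pieces gives $N_{n+k}\le CN_n$ for $k\le T_1$, and
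$$N_{n+T_1}\le Ce^{-cz}N_n+Ce^{3z}.$$
Choose $z=\min(d,c'\log N_n)$ with $c'$ small. Then
$$\log N_{n+T_1}\le\log N_n-c\min(d,\log N_n)+C.$$
Thus $N_n\le C$ for all $n\ge C(d\log d+\log\beta)$, which proves the theorem. □

We need a weighted form of this bound. Let $\Phi_*=\Phi_{\pi(S)}$ and $r_j=\min(|S(x_j)-\pi(S)|^2,d)$. By (A1.4), $\pi(\Gamma_j)\le Ce^{-8c'r_j}$ for some $c'\le1$. Apply (3.7) with $k=T_1$ and $z=c'r_j$, and use $\|f\|_1\le\pi(\Gamma_j)^{1/2}\|f\|$. Its right side is at most $Ce^{-cr_j}\|f\|$. Since $\Phi_*\le2\Phi_j+2r_j$, there is a small constant $\kappa_0$ such that $\Omega=e^{2\kappa_0\Phi_*}$ satisfies
$$\sum_{|h|=n}\|\Omega f_h\|\le C\qquad(n\ge n_0).\tag{3.8}$$

From now on we use the pair $(\pi(S),p)$ and $\kappa=\kappa_0$. A *window* is an interval $[k,k']$ of length at most $T_{\kappa_0}$. For $|h|=k$, iterating (3.6) over the extensions $h'$ of $h$ gives
$$\sum_{h':\,k\le|h'|<k'}\frac{\mathcal D(g_{h'})}{Q(h'\mid h)}\le C\|\Omega f_h\|^2,\qquad g_{h'}=\omega_{|h'|-k+1}f_{h'}.\tag{3.9}$$
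When we cut a time interval ending at $n$ into windows, all but the first have full length. The sum of $e^{-c(n-k')/d}$ over the windows is then bounded.

*Proof of Theorem 3.2.* We may assume $w\le d$.

*Step 1: a comparison process.* Put $b=1/\max(p(\theta),a_\theta)$. Let $\tilde P_\theta$ be the Markov kernel that jumps according to $R_\theta(x,dy)\min(b(x),b(y))$ and otherwise holds. It is $\pi$-reversible. It is nonnegative definite because its jump part is $\int_0^\infty1_{\{b>t\}}R_\theta1_{\{b>t\}}\,dt$. The form of $\tilde D_\theta=\mathrm{Id}-\tilde P_\theta$ is comparable to $\mathcal E$. Hence $\|\tilde P_\theta u\|^2\le\|u\|^2-c\mathcal E(u)$.

Fix $\varphi$ with $\pi(\varphi)=0$ and $\|\varphi\|\le1$. Set $u_h=\varphi$ for $|h|=n$, and recursively
$$u_h=p\tilde Pu_{h1}+(1-p)u_{h0},$$
where $p$ and $\tilde P$ are evaluated at $\theta(h)$. Every $u_h$ has mean zero, and
$$\|u_h\|^2\le p\|u_{h1}\|^2+(1-p)\|u_{h0}\|^2-c\mathcal E(u_{h1}).$$
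With the Poincaré inequality in (A1.3), this gives, for $|h|\le j\le n$,
$$\|u_h\|^2\le e^{-c(n-|h|)/d},\qquad\sum_{i=|h|}^{j-1}E_Q[\mathcal E(u_{H_i1})\mid h]\le Ce^{-c(n-j)/d}.\tag{3.10}$$

*Step 2: the error in one step.* By (2.1) and telescoping,
$$\mathbb E\varphi(X_n)=\sum_{|h|=n_0}\langle f_h,u_h\rangle+\sum_{n_0\le|h|<n}e_h,$$
$$e_h=\langle(a-p)f_h,\,u_{h1}-u_{h0}\rangle-\langle f_h,(D-p\tilde D)u_{h1}\rangle.$$
The first sum is at most $Ce^{-cn_0/d}\le Cd^{-1/2}$ in absolute value. Cut $[n_0,n]$ into windows, and let $\|u\|_{-1}=\sup\{\langle g,u\rangle:\mathcal E(g)\le1\}$. This is a Hilbert norm on the space where it is finite. We claim that
$$|e_h|\le Cd^{-1/2}\mathcal D(g_h)^{1/2}v_h^{1/2},\qquad v_h=\|u_{h1}-u_{h0}\|_{-1}^2+\mathcal E(u_{h1}).\tag{3.11}$$

Write $g_h=\omega f_h$. By (3.4) and (A1.4), the function $\sqrt d\,(a-p)/\omega$ is bounded and Lipschitz, with constants $C$. Then (3.2) gives $\mathcal E((a-p)f_h)\le C\mathcal D(g_h)/d$, which bounds the first term of $e_h$.

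The operator $D-p\tilde D$ has jump kernel $R(x,dy)$ multiplied by
$$1-p\min(b(x),b(y))\in\big[0,\;Cd^{-1/2}\max(\omega(x),\omega(y))\big].$$
If $\omega(x)\ge\omega(y)$, then
$$\omega(x)|f_h(x)-f_h(y)|\le|g_h(x)-g_h(y)|+\Big(\frac{\omega(x)}{\omega(y)}-1\Big)g_h(y).$$
Cauchy–Schwarz and (3.5) now bound the second term, proving (3.11).

*Step 3: using the forgetting time.* Fix a window $[k,k']$ and a word $h$ of length $k$. Work under $Q(\cdot\mid h)$, and take variances in the norm $\|\cdot\|_{-1}$. Put
$$Y_i=p(\theta_i)\tilde D_{\theta_i}u_{H_i1},\qquad M_l=E_Q\Big[\sum_{i=k}^{n-1}Y_i\,\Big|\,H_l\Big].$$
Then $Y_i$ is a function of $(i,\xi_i)$, and $\|Y_i\|_{-1}^2\le C\mathcal E(u_{H_i1})$. The recursion for $u$ shows that $M_l=\sum_{i=k}^{l-1}Y_i+\varphi-u_{H_l}$. So $M_{l+1}-M_l$ has conditional variance $p(1-p)\|u_{H_l1}-u_{H_l0}\|_{-1}^2$, and
$$\sum_{l=k}^{k'-1}E_Q\|u_{H_l1}-u_{H_l0}\|_{-1}^2\le C\,\mathrm{Var}(M_{k'}).$$

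If $Y$ is a function of $(\xi_j)_{j\ge i+r}$, then
$$\mathrm{Var}(E_Q[Y\mid H_i])\le4\cdot2^{-\lfloor r/w\rfloor}\,\mathrm{Var}(Y).\tag{3.12}$$
Indeed, the conditional law $\nu'$ and the unconditional law $\nu$ of that future satisfy $\|\nu'-\nu\|_{TV}\le2\cdot2^{-\lfloor r/w\rfloor}$. For centred $Y$,
$$\Big\|\int Y\,d(\nu'-\nu)\Big\|_{-1}^2\le\|\nu'-\nu\|_{TV}\int\|Y\|_{-1}^2\,d(\nu'+\nu),$$
and averaging gives (3.12). Summing covariances, we deduce that $\mathrm{Var}(\sum_{i\in J}Y_i)\le Cw\sum_{i\in J}E_Q\|Y_i\|_{-1}^2$ for every interval $J$.

Split the sum defining $M_{k'}$ at $j=\lceil(k'+n)/2\rceil$. By (3.10), the earlier part has variance at most $Cwe^{-c(n-j)/d}$. The later part has variance at most $Cw$, and conditioning on $H_{k'}$ multiplies this bound by $4\cdot2^{-\lfloor(j-k')/w\rfloor}$. As $w\le d$,
$$\sum_{l=k}^{k'-1}E_Q[v_{H_l}\mid h]\le Cw\,e^{-c(n-k')/d}.$$
Combine this with (3.9) and (3.11) by Cauchy–Schwarz. The extensions of $h$ in the window contribute at most $C\sqrt{w/d}\,e^{-c(n-k')/d}\|\Omega f_h\|$. Sum over $h$ using (3.8), and then over windows. □

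*Proof of Theorem 3.3.* We may take $0\le\psi\le1$, $\pi(\varphi)=0$ and $|\varphi|\le2$. Put $\hat f_h=\psi f_h$ for $|h|=m$, and extend by (2.1). Then $0\le\hat f_h\le f_h$, and (3.9) holds for $\hat f$ as well. With $u_l=P_{\theta^\circ}^{n-l}\varphi$, the difference in (3.3) equals
$$\sum_{m\le|h|<n}\big\langle\hat f_h,(D_{\theta^\circ}-D_{\theta(h)})u_{|h|+1}\big\rangle.$$

Cut $[m,n]$ into windows. For a window $[k,k']$ and $|h|=k$, let $E_h$ be the contribution of the extensions of $h$ in that window. It telescopes, so $|E_h|\le4\,\mathbb P(H_k=h)$. On the other hand, $0\le P_{\theta^\circ}\le\mathrm{Id}$ gives
$$\sum_{l=k+1}^{k'}\mathcal E(u_l)\le C\|u_{k'}\|^2\le Ce^{-c(n-k')/d}.$$
By (3.2), $\mathcal E(f)\le C\mathcal D(\omega_if)$ for each weight $\omega_i$. So (3.1), (3.9) and Cauchy–Schwarz give $|E_h|\le Ce^{-c(n-k')/d}\eta_h\|\Omega f_h\|$.

Multiply the two bounds with exponents $1/3$ and $2/3$. By Hölder's inequality,
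$$\sum_{|h|=k}|E_h|\le Ce^{-c(n-k')/d}\big(\mathbb E\,\eta_{H_k}^2\big)^{1/3}\Big(\sum_{|h|=k}\|\Omega f_h\|\Big)^{2/3}.$$
With (3.8), this proves (3.3). The last assertion follows because $|\mathbb E\,u_m(X_m)|\le Ce^{-c(n-m)/d}$ by Theorem 3.1. □

## 4 Application to Random Walk Proposals

Let $\pi\propto e^{-U}$, normalized so that $\min U=0$. Let $P_\theta$ be the RWM kernel with proposal $N(x,\sigma^2I_d)$, where $\sigma=e^\theta/\sqrt d$. We write $\Delta$ for the Laplacian.

**Assumption A2:** *$U\in C^4$ and, for some $L\ge1$,*
$$L^{-1}I_d\le\nabla^2U\le LI_d,\qquad|\nabla\Delta U|\le L\sqrt d,\qquad|\Delta^2U|\le Ld.$$

This covers well-conditioned Gaussians and smooth strongly log-concave products. It also covers logistic regression posteriors with a standard Gaussian prior and a design matrix of bounded operator norm.

**Proposition 4.1.** *Under (A2), Assumption A1 holds on every compact interval $I$, with $K$ depending only on $L$ and $I$.*

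### 4.1 The self-tuning algorithm

Fix a target acceptance rate $\tau\in(0,1/2)$ and gains $\gamma_n=(n+1)^{-\lambda}$ with $0<\lambda<1$.

**Algorithm 4.1.**

1. Start from any $X_0=x_0\in\mathbb R^d$ and $\theta_0\in\mathbb R$.
2. Obtain $(X_{n+1},A_{n+1})$ by one step of $P_{\theta_n}$.
3. Set $\theta_{n+1}=\theta_n+\gamma_n(A_{n+1}-\tau)$.

Let $\mathcal I=\pi(|\nabla U|^2)/d=\pi(\Delta U)/d\in[1/L,L]$, and let $F$ be the standard normal distribution function. Define $\theta_*$ by $2F(-e^{\theta_*}\sqrt{\mathcal I}/2)=\tau$. For $\tau=0.234$ this gives the scale $2.38/\sqrt{d\mathcal I}$ of Roberts et al. (1997).

**Theorem 4.1.** *Assume (A2). There are $C$ and $d_0$, depending only on $L,\tau,\lambda$ (and on $I$ in part (ii)), such that the following hold for $d\ge d_0$.*

(i) *Put $\Lambda=\log(d+U(x_0))$ and*
$$n_1=C\big\{d\Lambda+(\Lambda+|\theta_0|)^{1/(1-\lambda)}\big\}.$$
*For $n_1\le m\le n\le e^d$ and $|\varphi|,|\psi|\le1$,*
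$$\big|\mathbb E\,\psi(X_m)\varphi(X_n)-\langle\psi,P_{\theta_*}^{n-m}\varphi\rangle\big|\le C(m^{-\lambda}+d^{-1})^{1/3}.\tag{4.1}$$
*In particular, $\|\mathcal L(X_n)-\pi\|_{TV}\le C(n^{-\lambda}+d^{-1})^{1/3}$.*

(ii) *Suppose that each $\theta_n$ is projected onto a compact interval $I\ni\theta_*$. Then (4.1) holds for all $n\ge m\ge C(d\log d+U(x_0))$, and for such $n$,*
$$\|\mathcal L(X_n)-\pi\|_{TV}\le Cn^{-\lambda/5}.$$

**Remark 4.1.**

1. If $U(x_0)$ and $e^{|\theta_0|}$ are polynomial in $d$, the burn-in in (i) is $O(d\log d)$. This is the order known for the non-adaptive chain with a good scale and a good start. The algorithm is given neither.
2. The chain $P_{\theta_*}$ moves $O(1)$ per step, so from a distant start it needs time at least proportional to the distance. The dependence in (i) is polylogarithmic.
3. Our feedback is the acceptance indicator, as in Garthwaite et al. (2010). Atchadé and Rosenthal (2005) feed back the acceptance probability, which our proofs do not cover. We also do not track the dependence on $L$, and do not claim that the exponents $1/3$ and $1/5$ are sharp.

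### 4.2 Verification of Assumption A1

We use the standard consequences of $\nabla^2U\ge L^{-1}I_d$ (Ledoux (2001)). These are $\mathrm{Var}_\pi(g)\le L\|\nabla g\|^2$, $\mathrm{Ent}_\pi(g^2)\le2L\|\nabla g\|^2$, and $\pi(|g-\pi(g)|>t)\le2e^{-t^2/2L}$ for 1-Lipschitz $g$. They hold for $Z\sim N(0,I_d)$ with $L=1$.

Write $q_\sigma$ for the density of $\sigma Z$. Put $\alpha(t)=\min(1,e^{-t})$ and $W=U(x+\sigma Z)-U(x)$. Then $a_\theta(x)=E\alpha(W)$ and
$$\frac{\sigma^2|Z|^2}{2L}\le W-\sigma Z\cdot\nabla U(x)\le\frac{L\sigma^2|Z|^2}2.\tag{4.2}$$

*Proof of Proposition 4.1.*

*Step 1: (A1.1).* The sign of $Z\cdot\nabla U(x)$ is symmetric and independent of $|Z|$. So (4.2) gives $c\le a_\theta\le1-c$. As in Baxendale (2005), $R_\theta$ is nonnegative definite: with $f_t=f1_{\{\pi>t\}}$,
$$\langle f,R_\theta g\rangle=\int_0^\infty dt\int f_t\,(q_\sigma*g_t)\,dx,\tag{4.3}$$
and $q_\sigma$ has a positive Fourier transform.

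*Step 2: (A1.4).* We use the identity $Eg(x+\sigma Z)-g(x)=\frac12\int_0^{\sigma^2}E\Delta g(x+\sqrt tZ)\,dt$. For $G=\nabla U(x+\sigma Z)-\nabla U(x)$ it gives $|EG|\le C/\sqrt d$. The Gaussian Poincaré inequality then gives $E(e\cdot G)^2\le C/d$ for unit vectors $e$. Since $G=\nabla_xW$ and $\alpha$ is 1-Lipschitz, $\sqrt d\,a_\theta$ is $C$-Lipschitz.

The same identity gives $EW=\sigma^2\Delta U(x)/2+O(1/d)$. The variable $W-\sigma Z\cdot\nabla U(x)$ has $Z$-gradient $\sigma G$, so its variance is at most $L^2\sigma^4d\le C/d$. Hence, with $\Psi(s,\mu)=E\alpha(\mu+sZ_1)$,
$$a_\theta(x)=\Psi\big(\sigma|\nabla U(x)|,\ \sigma^2\Delta U(x)/2\big)+O(d^{-1/2}),\tag{4.4}$$
uniformly in $x$. The function $\Psi$ is 1-Lipschitz in each variable. With $\phi=F'$,
$$\partial_s\Psi=-\frac1{s^2}\int_0^\infty(t-\mu)e^{-t}\phi\Big(\frac{t-\mu}s\Big)dt=s\,E\big[e^{-(\mu+sZ_1)};\,\mu+sZ_1>0\big]-\phi(\mu/s).$$
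So $|\partial_s\Psi|\le C\min(s,s^{-2})$ for $c\le\mu\le C$. This is the order of the derivative of $(1+s^2)^{-1/2}$. The first inequality of (A1.4) therefore holds with
$$S=\big(\chi(\nabla U),\ \Delta U/\sqrt d\big),\qquad\chi(v)=d\,(d+|v|^2)^{-1/2}.$$

This map is $C$-Lipschitz and bounded by $C\sqrt d$. As $\|\nabla^2\chi\|\le C/\sqrt d$ and $E|G|^2\le C$, the mean increment of its first coordinate under a proposal is $O(d^{-1/2})$. The bound on $\Delta^2U$ gives the same for the second. Both exponential moments in (A1.4) now follow from concentration.

*Step 3: an upper bound on the forms.* Let $X\sim\pi$ and $X'=X+\sigma Z$, and put $\Theta=1+W_++L\sigma^2|Z|^2$. For $g\in C_c^\infty$ we claim
$$E\big[\alpha(W)\,\Theta\,(g(X')-g(X))^2\big]\le C\|\nabla g\|^2/d.\tag{4.5}$$
Put $x_t=x+t\sigma z$. We have $(g(x_1)-g(x))^2\le\sigma^2\int_0^1(z\cdot\nabla g(x_t))^2dt$, and by convexity $\pi(x)\alpha(W)\le\pi(x_t)e^{-(1-t)W_+}$. Change variables from $x$ to $y=x_t$. Then $W$ depends on $t$, but stays within $\varrho=L\sigma^2|z|^2/2$ of $v=\sigma z\cdot\nabla U(y)$. Treating $v\ge2\varrho$ and $v<2\varrho$ separately gives
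$$\int_0^1W_+e^{-(1-t)W_+}dt\le3+3\varrho.$$
Integrating over $z$ and $y$ proves (4.5). Consequently $\mathcal E_\theta(f)\le C\mathcal K(f)$, where
$$\mathcal K(f)=\inf_{g\in H^1(\pi)}\big\{\|f-g\|^2+\|\nabla g\|^2/d\big\}.$$

*Step 4: the reverse bound.* By density we may take $f$ bounded. Let $\varsigma^{-2}=\sigma^{-2}+L$, and put
$$v(x,y)=\frac{1-(y-x)\cdot\nabla U(x)}{(1+\varsigma^2|\nabla U(x)|^2)^{1/2}},\qquad\psi=\min(v_+,1).$$
By (4.2) and $(\varsigma/\sigma)^d\ge c$, we have $R_\theta(x,dy)\ge c\,q_\varsigma(y-x)1_{\{v\ge0\}}dy$. With $Y=x+\varsigma Z$, define
$$g(x)=\frac{E[\psi(x,Y)f(Y)]}{E\psi(x,Y)},\qquad\Gamma(x)=\int R_\theta(x,dy)(f(y)-f(x))^2.$$
The denominator is at least $F(-1)$. So both $(g(x)-f(x))^2$ and $E[1_{\{v\ge0\}}(f(Y)-g(x))^2]$ are at most $C\Gamma(x)$. Differentiating the kernel $q_\varsigma(y-x)\psi(x,y)$ in $x$ gives
$$\varsigma\nabla g(x)=\frac{E[(\psi Z+\varsigma\nabla_x\psi)(f(Y)-g(x))]}{E\psi}.$$
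For the first term use Bessel's inequality, $|E[ZT]|^2\le ET^2$ for any scalar variable $T$. For the second use
$$\varsigma|\nabla_x\psi|\le(1+L\varsigma^2+L\varsigma^2|Z|)1_{\{0<v<1\}}.$$
We get $\varsigma^2|\nabla g|^2\le C\Gamma$, and hence $\mathcal K(f)\le C\mathcal E_\theta(f)$.

Thus all the forms $\mathcal E_\theta$ are comparable to $\mathcal K$. Applying the product rule and the Poincaré inequality for $\pi$ to a near-minimizer $g$ gives (3.2) and the first part of (A1.3). If $\pi(B)\le e^{-z}$, the entropy inequality gives
$$z\|1_Bg\|^2\le\mathrm{Ent}_\pi(g^2)+\|g\|^2\log2.$$
The log-Sobolev inequality then gives the second part of (A1.3).

*Step 5: continuity in $\theta$.* By (4.2) applied at $X'$, we have $|\partial_\theta\alpha(W)|\le\alpha(W)\Theta$. Also $E[\alpha(W)\Theta\mid X]\le C$. Since $\pi(x)\alpha(W)\le\pi(x+\sigma z)$,
$$E\big[\alpha(W)(\sigma Z\cdot\nabla g(X'))^2\big]\le\sigma^2\|\nabla g\|^2.$$
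Differentiate the two expressions
$$\mathcal E_\theta(f,g)=\tfrac12E\big[\alpha(W)(f(X')-f(X))(g(X')-g(X))\big]=-E\big[\alpha(W)f(X)(g(X')-g(X))\big].$$
By Cauchy–Schwarz and (4.5), the Lipschitz constant of $\theta\mapsto\mathcal E_\theta(f,g)$ is at most $C\|\nabla f\|\|\nabla g\|/d$ for $f,g\in C_c^\infty$. It is at most $C\|f\|\|\nabla g\|/\sqrt d$ if only $g$ is smooth.

For arbitrary $f,g\in L^2(\pi)$ it is at most $C\|f\|\|g\|$. This follows from $|\partial_\theta a_\theta|\le C$ and (4.3), since the Fourier multiplier $e^{-\sigma^2|k|^2/2}$ has $\theta$-derivative bounded by 1. Splitting both arguments as in the definition of $\mathcal K$ now proves (3.1). □

### 4.3 Convergence of the algorithm

We first bring the algorithm into the region where Section 3 applies. Put $V_k=1+U(X_k)/d$. We omit integer parts.

**Lemma 4.1.** *There are a constant $v_0$ and a compact interval $I\ni\theta_*$ such that, for $n_1\le n\le e^d$, with probability at least $1-C/n$, we have $\theta_k\in I$ and $V_k\le2v_0$ for all $k\in[n/4,n]$.*

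*Proof.* Write $\ell=e^\theta$ and $y=\ell^2/V$. Let $J$ be the change in $U$ over one step, so that $\mathbb P(J>r\mid\text{past})\le e^{-r}$ for $r\ge0$. By (A2), $\sigma^2|\nabla U|^2$ lies between $2\ell^2(V-1)/L$ and $2L\ell^2(V-1)$. From (4.2), for large $d$, there are $c_1<C_1$ and $0<\varepsilon\le\tau/8$ with the following properties.

(a) If $y\le c_1$, then $a\ge\tau+2\varepsilon$. For $V\le2$, $W$ is small in probability. For $V>2$, the linear term in (4.2) dominates, so $P(W\le0)$ is close to $1/2$.

(b) If $y\ge C_1$, then $a\le\tau/2$. Here the quadratic term dominates and is large.

(c) Put $C_2=2e^2C_1$. If $V\ge2$ and $y\le C_2$, then $J\le-\ell\sqrt V$ with probability at least some $c_2>0$. It suffices that $|Z|^2\le2d$ and that the component of $Z$ along $\nabla U$ be below $-\sqrt L(1+L\sqrt{C_2})$.

Put $c_0=\sqrt{c_1}/e$, $c_3=c_1/(2e^2)$ and $b=c_2/4$. We choose $v_0$ large in terms of the other constants. Call a time *active* if $\ell\ge c_0$, $V\ge v_0$ and $y\le C_2$. Call it *good* if $V\ge v_0$ and $c_3\le y\le C_1$.

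Conditionally on the past, $Ee^{bJ}\le2$ always, and by (c), $Ee^{bJ}\le1$ at active times. Similarly,
$$Ee^{J/(V+v_0)}\le1+2/v_0-c_41_{\rm good},$$
with $c_4>0$ independent of $v_0$. The increment of $d\log(V+v_0)$ is at most $J/(V+v_0)$.

Fix a small $\epsilon_0>0$. By exponential supermartingale bounds and a union bound, the following hold with probability at least $1-C/n$.

(E1) For $\epsilon_0n\le k<l\le n$,
$$\Big|\theta_l-\theta_k-\sum_{i=k}^{l-1}\gamma_i\big(a_{\theta_i}(X_i)-\tau\big)\Big|\le\frac12+\varepsilon\sum_{i=k}^{l-1}\gamma_i.$$
Each pair fails with probability at most $2e^{-4\varepsilon/\gamma_{\epsilon_0n}}$.

(E2) If $k<l\le n$ and the times $k+1,\dots,l-1$ are active, then $V_l\le V_k+3/b$. Each pair fails with probability at most $2e^{-3d}\le2n^{-3}$.

(E3) If $N$ is the number of good times in $[n/8,n/4)$, then
$$d\log(V_{n/4}+v_0)\le d\log(V_{n/8}+v_0)+n/v_0-c_4N+\log n.$$

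We work on this event. By (E1), after time $\epsilon_0n$, a stretch with $y\le c_1$ lowers $\theta$ by at most 1 from its value just before the stretch. A stretch with $y\ge C_1$ raises it by at most 1. By (E2), $V_k\le V_0+3n/b$ throughout. Hence $\theta_k\le B$ on $[\epsilon_0n,n]$, where
$$B=|\theta_0|+\sum_{i<\epsilon_0n}\gamma_i+\log(V_0+3n/b)+C.$$
Taking $\epsilon_0$ small and the constant in $n_1$ large makes $B/n^{1-\lambda}$ as small as we wish.

By (a) and (E1), there is $k_1\in[\epsilon_0n,n/8]$ with $y_{k_1}>c_1$, since otherwise $\theta$ would rise above $B$. It follows that $\ell_k\ge c_0$ for all $k\ge k_1$. Thus $\theta$ falls by at most $2B$ over $[n/8,n/4]$. By (b) and (E1), at least $c_5n$ times in that interval have $y\le C_1$, where $c_5$ depends only on $\tau$.

We claim that some time in $[k_1,n/4]$ has $V\le v_0$ and $\ell^2\le C_1v_0$. Suppose not. Then $y\le C_1$ implies $V>v_0$ on this interval. If $y_l\le c_1$, let $k$ be the last earlier time with $y_k>c_1$. The times between are active, so $V_l\le V_k+3/b$, whence $V_l\le2V_k$. Also $\theta_l\ge\theta_k-1$, so $y_l\ge c_3$. Therefore $N\ge c_5n$. For $v_0$ large and $n\ge n_1$, the right side of (E3) is negative, a contradiction.

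From the claimed time onward, $V\le2v_0$ and $\ell^2\le C_2v_0$, by simultaneous induction. An excursion of $V$ above $v_0$ consists of active times, so (E2) bounds it by $v_0+3/b$. During an excursion of $\ell^2$ above $2C_1v_0$ we have $y\ge C_1$, so $\ell^2$ grows by a factor of at most $e^2$. □

*Proof of Theorem 4.1.* **(ii)** Condition on the time of the first acceptance. It is at most $m/8$, except with probability $e^{-cm}$. At that time the state has density at most $Cq_\sigma(0)/\pi(x_0)$ with respect to $\pi$. Thus $\log\beta\le U(x_0)+Cd\log d$, and the bounds of Section 3 hold from time $m/2$ onward. By (3.4) and (3.8),
$$\mathbb E\big(a_{\theta_k}(X_k)-p(\theta_k)\big)^2\le C/d\qquad(k\ge m/2).\tag{4.6}$$

Under $\pi$, both $|\nabla U|$ and $\Delta U/\sqrt d$ have bounded variance. Since $\Psi(s,s^2/2)=2F(-s/2)$, equation (4.4) gives $p(\theta)=2F(-e^\theta\sqrt{\mathcal I}/2)+O(d^{-1/2})$. Hence, on $I$,
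$$(\theta-\theta_*)(p(\theta)-\tau)\le-c(\theta-\theta_*)^2+C/d.$$
Projection does not increase $|\theta-\theta_*|$. With (4.6), the moments $e_k=\mathbb E(\theta_k-\theta_*)^2$ therefore satisfy
$$e_{k+1}\le(1-c\gamma_k)e_k+C\gamma_k(\gamma_k+1/d)\qquad(k\ge m/2).$$
So $e_k\le C(m^{-\lambda}+1/d)$ for $k\ge3m/4$.

The same recursion holds under $Q(\cdot\mid h)$. With $\theta^\circ=\theta_*$, it gives $\eta_h^2\le(\theta(h)-\theta_*)^2+C(m^{-\lambda}+1/d)$ for histories after time $m/2$. Apply the last assertion of Theorem 3.3 on $[3m/4,m]$, and (3.3) on $[m,n]$. This proves (4.1).

If $d\ge\gamma_n^{-3/5}$, then (4.1) gives the bound $Cn^{-\lambda/5}$. Otherwise put $\epsilon=d\gamma_n\le\gamma_n^{2/5}$. Apply Theorem 3.3 with $m=n-Cd\log(1/\epsilon)\ge n/2$ and $\theta^\circ=\theta_m$. Then $\eta\le C\epsilon\log(1/\epsilon)$, so the error is at most $C\epsilon^{1/2}+e^{-cn}\le Cn^{-\lambda/5}$.

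**(i)** Apply Lemma 4.1 at the horizons $m,2m,4m,\dots$ up to $n$, and at $n$. With probability at least $1-C/m$, we have $U(X_{m/4})\le2v_0d$ and $\theta_k\in I$ throughout $[m/4,n]$. On this event the algorithm coincides with its projected version restarted at time $m/4$. Conditionally on such a state at that time, the burn-in of the restarted process is $O(d\log d)$, and so is complete by time $m/2$. The proof of (4.1) above now applies. □

## 5 A Gaussian Example

We close by showing that Theorem 3.2 is sharp for every forgetting time $w\ge2$. In particular, the $\chi^2$-divergence in Theorem 3.1 need not vanish as $d\to\infty$.

**Theorem 5.1.** *Let $\pi=N(0,I_d)$. There are a compact interval $I$ and constants $c,d_0$ such that, for $d\ge d_0$ and $w\ge2$, some rule with forgetting time $w$ satisfies, from every initial law,*
$$\limsup_{n\to\infty}\|\mathcal L(X_n)-\pi\|_{TV}\ge c\min\big(1,\sqrt{w/d}\big).$$

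*Proof.* *Step 1: expansions.* Put $\ell=e^\theta$, $r=|x|^2/d$ and $\zeta(x)=(|x|^2-d)/\sqrt{2d}$. In law, $W=\ell\sqrt rZ_1+\ell^2|Z|^2/(2d)$. Let $M_k(r)=E[W_0^k\alpha(W_0)]$ for $W_0\sim N(\ell^2/2,\ell^2r)$. Uniformly for $1/2\le r\le2$,
$$E[W^k\alpha(W)]=M_k(r)+O(1/d),\qquad k=0,1,2.$$
To see this, replace $Z_1^2$ by 1 in $|Z|^2$, at cost $O(1/d)$. Then integrate over $Z_1$, and expand the resulting smooth function to second order in $\sum_{i\ge2}(Z_i^2-1)/d$.

Gaussian integration gives $M_1(1)=0$ and
$$v:=M_2(1)=-2M_1'(1)=2E[W_0^2;W_0<0],\qquad M_0'(1)=\frac{\ell^2}2\Big(F(-\ell/2)-\frac{\phi(\ell/2)}\ell\Big).$$
We have $M_0'(1)>0$ at $\ell_0=2$, and $v\to0$ as $\ell\to\infty$. Fix $\ell_1$ with $v(\ell_1)<v(\ell_0)$. Write $P_{(0)},P_{(1)}$ for the two kernels, and $a,p$ for the acceptance quantities at $\ell_0$. Then, for some $b>0$,
$$\|a-p-b\zeta/\sqrt d\|_{L^4(\pi)}\le C/d.\tag{5.1}$$

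For $\psi\in C_c^\infty(\mathbb R)$ put $G(t)=\psi''(t)-t\psi'(t)$. Regard both as functions of $x$ through $\zeta$. An accepted move changes $\zeta$ by $W\sqrt{2/d}$, so Taylor's formula gives
$$\|d(P_{(i)}\psi-\psi)-v(\ell_i)G\|_\infty\le C/\sqrt d.\tag{5.2}$$
For $r>2$ we used instead that the support of $\psi$ is reached with probability $O(d^{-2})$, by Chebyshev's inequality. Fix $\psi$ with $E[Z_1G(Z_1)]=-E\psi'(Z_1)>0$. Applying (5.2) to $G$ shows that $\|P_{(i)}^kG-G\|_\infty\le Ck/d$.

*Step 2: an informative test.* Let $j=\min(\lfloor w/2\rfloor,\lfloor\varepsilon d\rfloor)$, with $\varepsilon$ small. The constants below do not depend on $\varepsilon$. Run $P_{(0)}$ for $j$ steps from stationarity, and put
$$N=j^{-1/2}\sum_{k=1}^j(A_k-p),\qquad\rho_t(x)=\mathbb P_x(N>t),\qquad\bar G=G-\pi(G).$$
By (5.1) and the central limit theorem for $\zeta$,
$$\int_{\mathbb R}\langle\bar G,\rho_t\rangle\,dt=\mathbb E[\bar G(X_0)N]=j^{-1/2}\sum_{k<j}\langle P_{(0)}^k\bar G,a-p\rangle\ge c\sqrt{j/d}.$$

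Let $\mathcal H(x)$ be the relative entropy of the law of $(A_1,\dots,A_j)$ under $\mathbb P_x$ with respect to the law $Q$ of independent Bernoulli($p$) variables. The chain rule gives $\mathcal H(x)\le C\sum_{k<j}\mathbb E_x(a(X_k)-p)^2$, so $\pi(\mathcal H)\le Cj/d$. Since relative entropy dominates squared Hellinger distance,
$$|\rho_t(x)-Q(N>t)|\le C\mathcal H(x)^{1/2}\big(\mathbb P_x(|N|\ge|t|)+Q(|N|\ge|t|)\big)^{1/2}.$$
The fourth moment of $N$ is bounded under $Q$. It is also bounded under stationarity, by (5.1) and a martingale decomposition. Hence
$$\|\rho_t-\pi(\rho_t)\|_1\le C\sqrt{j/d}\,\min(1,t^{-2}).$$
Some $t$ therefore satisfies $\langle\bar G,\rho_t\rangle\ge c\sqrt{j/d}$.

*Step 3: the rule.* Use $\ell_0$ for $j$ steps. For the next $j$ steps use $\ell_1$ if $N>t$, and $\ell_0$ otherwise. Then restart. This rule has forgetting time $w$. Let $\mathcal T$ be the kernel of one cycle. By reversibility, $\mathbb P(N>t\mid X_j=x)=\rho_t(x)$ in stationarity, so
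$$\pi(\mathcal T\psi-\psi)=\big\langle\rho_t-\pi(\rho_t),\,(P_{(1)}^j-P_{(0)}^j)\psi\big\rangle.$$
By (5.2), uniformly in $x$,
$$(P_{(1)}^j-P_{(0)}^j)\psi=\frac jd\Big\{(v(\ell_1)-v(\ell_0))G+O(\varepsilon+d^{-1/2})\Big\}.$$
For small $\varepsilon$ and large $d$, we obtain $|\pi(\mathcal T\psi-\psi)|\ge c(j/d)^{3/2}$, while $\|\mathcal T\psi-\psi\|_\infty\le Cj/d$. From any initial law, the Cesàro means of $\mathbb E(\mathcal T\psi-\psi)(X_{2jk})$ over $k$ tend to zero by telescoping. Thus $\limsup_k\|\mathcal L(X_{2jk})-\pi\|_{TV}\ge c\sqrt{j/d}$, which proves the theorem. □
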